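# An Instance-Optimal Anytime Algorithm for Estimating Symmetric Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential algorithms are known that estimate a mean, on every input distribution, about as fast as the best algorithm for that distribution. We prove a result of this kind for all continuous symmetric properties of a discrete distribution at once. Suppose that some correct procedure, designed for one property and one distribution up to relabeling, reaches a given margin with $n$ trials. Our algorithm reaches the same margin with $O(n)$ trials, up to the effect of moving $e^{-\Omega(\sqrt{\ln n})}$ probability mass. If it must be correct at all times, it uses $O(n\ln\ln n)$ trials. The constants do not depend on the property, the distribution or the alphabet size. We also show that the form of the error term is optimal: with $O(n)$ trials, a loss of $e^{-O(\sqrt{\ln n})}$ is unavoidable, even for algorithms built for a single property.

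## 1 Introduction

An estimation algorithm reads independent trials $X_1,X_2,\ldots$ from an unknown distribution $p$ and has to approximate a quantity $F(p)$. For the mean of a bounded variable, Dagum, Karp, Luby and Ross [5] gave a stopping rule that is optimal up to constants on every distribution. Gavaldà [8] studied *anytime* estimators, which report a margin after each trial and must be correct at all times simultaneously. He showed that this costs an iterated logarithm. He then asked for estimators of quantities other than the average, such as entropy, and remarked that some smoothness of $F$ would be needed.

We study this question for *symmetric* properties, those that do not depend on the names of the $k$ possible outcomes. Entropy, distance to uniformity and the expected number of species in a future sample are examples. Their difficulty varies greatly with $p$. Estimating the distance to uniformity to constant accuracy takes order $k/\ln k$ trials in the worst case [17, 18]. Yet $O(k^{2/3})$ trials suffice to certify the answer when $p$ happens to be uniform on an unknown subset [3]. Worst-case optimality therefore says little about when an algorithm ought to stop.

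Our main result is that continuity is the only smoothness needed, and that one algorithm serves all properties. Let $\mathrm{opt}_F(p,n)$ be the smallest margin that a correct procedure can report after $n$ trials if it is designed for $F$ and for the multiset of probabilities of $p$. For every symmetric $F$ that is 1-Lipschitz in $\ell_1$, our margin at time $t$ satisfies

$$\epsilon_t\le \mathrm{opt}_F(p,n)+Ce^{-c\sqrt{\ln n}}\qquad\text{whenever}\quad t\ge Cn\Big(\ln\frac1\delta+\ln\ln (t+2)\Big).$$

Here $\delta$ is the error probability and $C,c$ are absolute constants. The iterated logarithm disappears if correctness is required at one time only. A lower bound shows that $\sqrt{\ln n}$ is the right exponent for a constant-factor overhead in trials.

The algorithm keeps every distribution that passes two simple goodness-of-fit tests. Most of the work goes into showing that no other test could discard much more. Given a surviving distribution $q$, we construct a random distribution close to $q$ that cannot be told from $p$ with a constant fraction of the trials.

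Section 2 defines the problem and reviews earlier results. Section 3 contains the construction, Section 4 the algorithm, and Section 5 the lower bound. Section 6 lists open questions.

## 2 Estimators and Previous Results

Let $\Delta_k$ be the set of distributions on $\{1,\ldots,k\}$. Let $d(p,q)$ be the $\ell_1$ distance between the sorted vectors of $p$ and $q$. For a symmetric $F:\Delta_k\to\mathbb R$, put

$$\omega_F(\gamma)=\sup\{|F(p)-F(q)|:d(p,q)\le\gamma\}.$$

A *random relabeling* of $p$ permutes the symbols uniformly at random, once, before the trials are drawn. All procedures may be randomized.

**Definition 1** *An interval rule for $F$ maps $n$ trials to an interval that contains $F(q)$ with probability at least $9/10$ under every $q\in\Delta_k$. We let $\mathrm{opt}_F(p,n)$ be the infimum of the $w$ for which some such rule has half-length at most $w$, with probability at least $1/2$, on a random relabeling of $p$.*

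**Definition 2** *An anytime estimator reads $\delta$ and outputs a pair $(\hat F_t,\epsilon_t)$ after each trial. It is correct if, under every $p$, $\epsilon_t\to0$ almost surely and $\Pr[\,\forall t:|\hat F_t-F(p)|\le\epsilon_t\,]\ge1-\delta$.*

**Definition 3** *A distribution $q$ is $(n,\gamma)$-refutable from $p$ if there are a test on $n$ trials and a number $u$ such that*

*(1) the test rejects with probability at most $u$ under every $q'\in\Delta_k$ with $d(q',q)\le\gamma$, and*

*(2) it rejects with probability at least $u+1/10$ on a random relabeling of $p$.*

Remarks:

- The rule in Definition 1 may depend on $p$, but it must be valid everywhere. The relabeling is needed because knowing the labels can save a polynomial number of trials [4].
- Sequential competitors are included. Suppose a one-shot estimator with accuracy $\epsilon$ and confidence $9/10$ stops within $n$ trials with probability at least $1/2$ on a random relabeling of $p$. Truncating it shows that $\mathrm{opt}_F(p,n)\le\epsilon$.
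- The $\ell_1$ distance to any symmetric class has $\omega_F(\gamma)\le\gamma$. So do the mass of the $j$ likeliest symbols and the expected number of distinct symbols in $m$ trials divided by $m$. Entropy has $\omega_F(\gamma)\le\gamma\ln(k/\gamma)$ for $\gamma\le1/2$.

The closest known results are the following.

1. Anytime estimators are well developed for means [8, 13] and exist for convex functionals [14]. An iterated logarithm is necessary in regular models [6].
2. P. Valiant's canonical tester [19] handles all suitably continuous symmetric properties. It is optimal in the worst case, up to a factor $k^{o(1)}$ in trials and a slack in accuracy. Sharper worst-case results are known for additive properties $\sum_i f(p_i)$ and for the sorted distribution [2, 9, 12, 17, 18, 20].
3. Hao and Orlitsky [11] give guarantees for each distribution, with the empirical estimator as the competitor.
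4. Blanc, Canonne and Waingarten [4] test uniformity within a polylogarithmic factor of the best test for each distribution, and ask about other symmetric properties. Without any slack, some symmetric testing problems have polynomial overhead [1].

These results leave two gaps: the general ones concern the worst case, and those for individual distributions restrict either the property or the competitor. Sections 4 and 5 remove both restrictions and determine the slack that this requires.

Several of our tools are borrowed. Fitting a distribution to observed frequencies of frequencies goes back to [7, 17]. Duality between estimators and hard instances is used in [15, 18], and comparison of measures by polynomial interpolation in [21]. Lemma 8 is related to [10, 16], and Lemma 9 follows the approach of the central limit theorem in [17]. Section 5 combines moment matching [20] with Wyner's covering argument [22].

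## 3 Fingerprints of Compatible Distributions

### 3.1 Preliminaries

Let $K_j(x)=e^{-x}x^j/j!$. For a measure $\alpha$ on $[0,\infty)$, write $\alpha(f)=\int f\,d\alpha$, and write $f\alpha$ for the measure with density $f$. The *histogram* of a vector $y$ is $\sum_i\delta_{y_i}$. The *fingerprint* of a vector of counts is $(\Phi_j)_{j\ge0}$, where $\Phi_j$ is the number of entries equal to $j$.

Call $f$ *admissible* if it is 1-Lipschitz and $f(0)=0$. Define

$$\|\sigma\|_W=\sup_{f\text{ admissible}}\sigma(f)=\int_0^\infty|\sigma((u,\infty))|\,du,\qquad H(\alpha,\beta)^2=\sum_j\Big(\sqrt{\alpha(K_j)}-\sqrt{\beta(K_j)}\Big)^2 .$$

The $W$-distance between two histograms is the $\ell_1$ distance between the sorted vectors. Also $|\sqrt{\alpha(1)}-\sqrt{\beta(1)}|\le H(\alpha,\beta)$.

We use three standard facts. First, with $\mathrm{kl}(r,x)=r\ln(r/x)-r+x$,

$$\frac{e^{-\mathrm{kl}(r,x)}}{e\sqrt{r+1}}\le K_r(x)\le e^{-\mathrm{kl}(r,x)},\qquad 1\le\frac{\mathrm{kl}(r,x)}{(\sqrt r-\sqrt x)^2}\le C\Big(1+\ln^+\frac rx\Big). \tag{1}$$

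Second, if $Y$ is Poisson or a sum of independent $[0,1]$-valued variables, Chernoff's bound gives

$$\Pr\big[\,|\sqrt Y-\sqrt{EY}|\ge u\,\big]\le2e^{-u^2}. \tag{2}$$

Third, let $Q$ be entire, of exponential type, and real on $\mathbb R$. Then $Q=\sum_jG(j)K_j$ with $G(j)=(e^xQ)^{(j)}(0)$. Parseval's identity for the Charlier polynomials gives

$$N_Q(x):=\sum_jG(j)^2K_j(x)=\sum_j\frac{x^j}{j!}\,Q^{(j)}(x)^2=E\,|Q(x+\sqrt x\,Z)|^2, \tag{3}$$

where $Z$ is a complex Gaussian with $E|Z|^{2j}=j!$. By Cauchy–Schwarz,

$$|(\alpha-\beta)(Q)|^2\le2H(\alpha,\beta)^2\cdot(\alpha+\beta)(N_Q). \tag{4}$$

Throughout this section $M$ is large, $c_0$ is a small constant, and

$$B=\lceil e^{c_0\sqrt{\ln M}}\rceil,\qquad \ell=\ln B .$$

Thus $B$ exceeds every fixed power of $\ln M$, and every fixed power of $B$ is $M^{o(1)}$. For any given $C$, a small enough $c_0$ ensures $e^{C\ell^2}\le M^{1/4}$.

### 3.2 Repairing a Measure

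Suppose two measures produce similar fingerprints. The next theorem says that a small change to one of them makes the agreement far closer inside a given window, once the sampling rate is halved. For a bounded sequence $g$, put $P_g(x)=\sum_jg(j)K_j(x/2)$.

**Theorem 4** *For every $a\ge1$ the following holds if $c_0$ is small enough and $M$ is large enough. Let $I\subseteq[0,B^2]$ be a closed interval with $|\sqrt x-\sqrt y|\le\sqrt{a\ell}$ for all $x,y\in I$. Let $\alpha,\beta$ be measures on $[0,B^2]$, let $\mu=\alpha+\beta$, and assume*

$$\mu(1)\le3M,\qquad\mu(I^c)\le M/B^7,\qquad H(\alpha,\beta)\le B^3 .$$

*Put $\rho=(B^{-a}1_I+2B^61_{I^c})\mu$. Then there is a measure $h$ on $[0,B^2]$ such that $\|h-\beta\|_W\le M/B^2$ and*

$$|(h-\alpha)(P_g)|^2\le\rho(P_{g^2})\quad\text{for all bounded }g .$$

**Proof of Theorem 4.** Write $u\preceq v$ if $u\le B^Cv$. Here and in $O(\cdot)$, constants depend only on $a$.

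Let $\|g\|^2=\rho(P_{g^2})$. Let $\mathcal H$ be the set of measures $h$ on $[0,B^2]$ with $(h-\alpha)(P_g)\le\|g\|$ for all $g$. It is convex and weakly compact, and it contains $\alpha$. For continuous $f$,

$$\max_{h\in\mathcal H}h(f)=\inf\{\alpha(P_g)+\|g\|:P_g\ge f\text{ on }[0,B^2]\}.$$

This follows from the Hahn–Banach theorem, because the right side is sublinear in $f$ and the linear functionals below it are exactly the members of $\mathcal H$. By the minimax theorem, it suffices to prove

$$\beta(f)\le\alpha(P)+\|g\|+M/B^2 \tag{5}$$

whenever $f$ is admissible and $P=P_g\ge f$. Suppose (5) fails. We will show that $(\beta-\alpha)(f)\le M/B^2$. This is a contradiction, since $\alpha(f)\le\alpha(P)$.

*Step 1: $P$ is large near some point.* Put $N=N_P$ and $N^*=P_{g^2}$. Applying (3) to $P(2x)$ gives

$$N^*(x)=\sum_j\frac{(2x)^j}{j!}P^{(j)}(x)^2\ge N(x).$$

As $|f|\le B^2$, the failure of (5) gives $\|g\|\preceq M$ and $\alpha(P)\preceq M$. Using (4) and $P\ge-B^2$, we obtain

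$$\mu(N^*)\preceq M^2,\qquad\mu(|P|)\preceq M. \tag{6}$$

The failure of (5) also gives $(\beta-\alpha)(P)>\|g\|+M/B^2$. By (4),

$$2B^6\mu(N)>\rho(N^*)+M^2/B^4 .$$

The set $I^c$ contributes at least as much to the right side as to the left. So some $x_1\in I$ has $2B^6N(x_1)\ge B^{-a}N^*(x_1)+M/(3B^4)$. With $\Lambda^2=N(x_1)$, this says

$$M\preceq\Lambda^2,\qquad N^*(x_1)\preceq\Lambda^2. \tag{7}$$

For some $j_0=O(\ell)$, the terms $x_1^jP^{(j)}(x_1)^2/j!$ with $j>j_0$ sum to at most $2^{-j_0}N^*(x_1)\le\Lambda^2/2$. By Cauchy's estimate, each remaining term is at most the maximum of $|P|^2$ on the disc $|z-x_1|\le\sqrt{j_0x_1}$. Hence this disc contains a point $z_1$ with $\Lambda\preceq|P(z_1)|$.

*Step 2: $P$ has few zeros.* If $\mu(I\cap[B^{-5},\infty))<M/B^7$, then $\mu(|f|)\le5M/B^5$ and we are done. Otherwise let $y\ge B^{-5}$ be the largest point with $\mu(I\cap[y,\infty))\ge M/B^7$. By (6), some $x_2\in I$ with $x_2\ge y$ has $N^*(x_2)\preceq M$.

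Put $x_0=\max(x_1,x_2)$ and $I_0=I\cap[0,x_0]$. Then $N^*(x_0)\preceq\Lambda^2$ and $\mu(I_0^c)\le2M/B^7$.

Let $\Omega_j$ be the closed disc with center $x_0$ and radius $js$, where $s=C\sqrt{\ell x_0}$. Choose $C$ so that $\Omega_1$ contains $I_0$ and $z_1$. Note that $s\preceq1$ and $1/s\preceq1$. Cauchy–Schwarz, applied to the Taylor series, gives

$$|P(z)|\le N^*(x_0)^{1/2}\,e^{|z-x_0|^2/(4x_0)},$$

so $|P|\preceq\Lambda$ on $\Omega_9$. By Jensen's formula at $z_1$, the function $P$ has $m=O(\ell)$ zeros $\zeta_1,\ldots,\zeta_m$ in $\Omega_3$.

Write $P=DR$ with $D(z)=\prod_i\big((z-\zeta_i)/s\big)$. Both factors are real on $\mathbb R$. Since $|D|\ge1$ on $\partial\Omega_4$, we have $|R|\preceq\Lambda$ on $\Omega_4$. Since $|D(z_1)|\le4^m\preceq1$, we have $\Lambda\preceq|R(z_1)|$. The function $R$ has no zeros in $\Omega_3$. Harnack's inequality, applied there to the nonnegative harmonic function $\ln(B^C\Lambda/|R|)$, gives

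$$\Lambda\preceq|R|\preceq\Lambda\quad\text{on }\Omega_2. \tag{8}$$

*Step 3: $f$ can be estimated directly.* Extend $f$ by constants outside $[0,B^2]$. Multiply it by the trapezoid that equals 1 for $|x-x_0|\le s$ and 0 for $|x-x_0|\ge3s/2$, and call the result $f_1$. Then $\mu(|f-f_1|)\le2M/B^5$.

By (8) and Cauchy's estimate, the supremum and the Lipschitz constant of $f_1/R$ are $\preceq1/\Lambda$. Convolve $f_1/R$ with $m$ centered uniform densities of width $B^{-C}$, for a large $C$. The result $\varphi$ is a $C^m$ function supported in $\Omega_2$, with

$$|R\varphi-f_1|\le B^{-5},\qquad\|\varphi^{(j)}\|_\infty\le e^{O(\ell^2)}/\Lambda\quad(j\le m).$$

Let $L$ be the polynomial of degree less than $m$ that interpolates $\varphi$ at the points $\mathrm{Re}\,\zeta_i$, with multiplicities. If $m=0$, take $L=0$. For real $x$ we have $|x-\mathrm{Re}\,\zeta_i|\le|x-\zeta_i|$, so the interpolation remainder formula gives

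$$|R\varphi-RL|\le e^{O(\ell^2)}|P|/\Lambda\quad\text{on }\mathbb R .$$

By (6) and (7), the $\mu$-integral of this is at most $e^{O(\ell^2)}\sqrt M$.

For complex $z$, put $v=1+|z-x_0|/s$. Newton's formula gives $|L(z)|\le e^{O(\ell^2)}v^m/\Lambda$. Outside $\Omega_4$ we have $|D(z)|\ge(v/5)^m$, and inside it $|R|\preceq\Lambda$. Therefore

$$|RL|\le e^{O(\ell^2)}(1+|P|/\Lambda)\quad\text{on }\mathbb C .$$

The last expression in (3), together with (6) and (7), yields $\mu(N_{RL})\le e^{O(\ell^2)}M$. By (4), $|(\beta-\alpha)(RL)|\le e^{O(\ell^2)}\sqrt M$. Adding the four errors,

$$(\beta-\alpha)(f)\le5M/B^5+e^{O(\ell^2)}\sqrt M\le M/B^2$$

when $c_0$ is small. ∎ (Theorem 4)

### 3.3 From Measures to Distributions

Let $\kappa,\tau\le1/4$ be small absolute constants, fixed in the proof below. For $p,q\in\Delta_k$, put $x_i=Mp_i$ and $x_i'=Mq_i$, and let $\pi,\pi'$ be the histograms of these vectors.

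**Definition 5** *The distributions $p$ and $q$ are $M$-compatible if $\|x-x'\|_2\le2\sqrt M$ and*

$$\Big|\sqrt{\pi(K_j(2\,\cdot))}-\sqrt{\pi'(K_j(2\,\cdot))}\Big|\le2\kappa\sqrt{j+1}\quad\text{for all }j\ge0 .$$

**Theorem 6** *For suitable absolute constants $\kappa,\tau,c_0$ and all large $M$, the following holds. If $p$ and $q$ are $M$-compatible, there is a random vector $y\in[0,\infty)^k$ such that*

*(a) with probability $1-o(1)$, the histogram of $y$ is within $O(M/\sqrt B)$ of $\pi'$ in $W$-distance, and*

*(b) the fingerprint of independent $\mathrm{Poisson}(\tau y_i)$ counts, averaged over $y$, is within $1/20$ in total variation of the fingerprint of independent $\mathrm{Poisson}(\tau x_i)$ counts.*

*Both bounds are uniform in $k$, $p$ and $q$.*

We need three lemmas, proved in the Appendix. Let $e_r$ denote the $r$th unit vector. Given a base index $r_0$, let $\nabla_r$ be the shift by $e_r-e_{r_0}$ minus the identity. It acts on laws of fingerprints, and $\|\cdot\|$ denotes the total variation norm.

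**Lemma 7** *Let $\mathcal L$ be the law of the fingerprint of independent counts with laws $P_i$. Put $v_r=\sum_i\min(P_i(r_0),P_i(r))$. Then, for $r,s\neq r_0$,*

$$\|\nabla_r\mathcal L\|\le\frac C{\sqrt{1+v_r}},\qquad\|\nabla_r\nabla_s\mathcal L\|\le\frac C{\sqrt{(1+v_r)(1+v_s)}} .$$

**Lemma 8** *Let $P_i=\mathrm{Poisson}(\tau x_i)$, let $0<\eta_i\le e^{-x_i}$, and let $\bar P=\sum_i\eta_iP_i/\sum_i\eta_i$. Replacing every $P_i$ by $(1-\eta_i)P_i+\eta_i\bar P$ changes the law of the fingerprint by at most $C\tau$ in total variation.*

**Lemma 9** *Let $A\ge2$ and $0<\eta<1$. Take at most $A$ coordinates $r$, with weights $\sigma_r\ge1$, and put $T=\{r:\sigma_r<1/\eta\}$. Let $S$ be a sum of independent vectors, the $i$th of which is $e_r$ with probability $p_{ir}$ and otherwise $0$. Define $S'$ likewise from $p'_{ir}$. Assume that both arrays satisfy*

$$\sum_ip_{ir}\le A\sigma_r^2\ \text{ for all }r,\qquad\sum_i\Big(\sum_{r\in T}p_{ir}\Big)^2\le A\eta ,$$

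*and that*

$$\Big|\sum_i(p_{ir}-p'_{ir})\Big|\le A\eta\sigma_r\ \text{ for all }r,\qquad\Big|\sum_i(p_{ir}p_{is}-p'_{ir}p'_{is})\Big|\le A\eta\sigma_r\sigma_s\ \text{ for }r,s\notin T .$$

*Then some coupling has $E\sum_r|S_r-S'_r|/\sigma_r\le A^{O(1)}\eta^{1/3}$.*

**Proof of Theorem 6.** Put $\pi_c=K_c\pi$, $\pi_c'=K_c\pi'$ and $\bar K_r(x)=K_r(\tau x)$. We have

$$K_c(x)K_j(x)=\binom{c+j}c2^{-c-j}K_{c+j}(2x),\qquad\sum_m(m+1)\binom mc2^{-m}=4(c+1).$$

Compatibility therefore gives

$$H(\pi_c,\pi'_c)^2\le16\kappa^2(c+1). \tag{9}$$

It also gives $\pi'(K_m(2\,\cdot))\le2\pi(K_m(2\,\cdot))+m+1$. The product $\bar K_r\bar K_s$ is a multiple, at most 1, of $K_{r+s}(2\tau x)$, and a Poisson count of mean $2\tau x$ is a binomial thinning of one of mean $2x$. Hence

$$\pi'(\bar K_r\bar K_s)\le2\pi(\bar K_r\bar K_s)+(r+s+1)/\tau^2. \tag{10}$$

*Step 1: large probabilities need no change.* Let $\chi_J=\sum_{c>J}K_c$. For admissible $f$ we have $|(f\chi_J)'|\le\chi_J+(J+1)K_{J+1}$. The average of this bound over $B\le J<2B$ is at most $3\chi_B$. The function $\chi_B$ is increasing, and $\chi_B(x)^2\le x/B$. So some such $J$ satisfies

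$$\|\chi_J(\pi-\pi')\|_W\le3\sum_i|x_i-x'_i|\,\chi_B(\max(x_i,x'_i))\le9M/\sqrt B. \tag{11}$$

Fix this $J$. For $c\le J$ and $x\ge B^2$ we have $K_c(x)\le e^{-x/2}$. So the parts of $\pi_c$ and $\pi_c'$ beyond $B^2$ have mass and first moment at most $M^{-10}$.

*Step 2: classes.* Put $\theta=1-1/B$. Independently for each symbol $i$, *reserve* it with probability $1/B$, and otherwise assign it to a *class* $c$ drawn from $\mathrm{Poisson}(x_i)$. The histogram $\alpha_c$ of class $c$ has mean $\theta\pi_c$. Its tail counts have variance at most $\pi_c((u,\infty))\le(M/u)\sup_{x\ge u}K_c(x)$. Hence, for $c\le J$,

$$E\|\alpha_c-\theta\pi_c\|_W\le3B\sqrt M. \tag{12}$$

Call $c\le J$ *active* if $\pi_c(x)\ge M/B^2$. An active class has $\pi_c(1)\ge M/B^5$. For an inactive class, the identity $\pi_c(x)=(c+1)\pi_{c+1}(1)$ and (9) give

$$\|\pi_c-\pi_c'\|_W\le\pi_c(x)+\pi'_c(x)\le4M/B^2. \tag{13}$$

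We set $y_i=x_i$ except in the active classes. The new values in class $c$ will have histogram $V_c$.

*Step 3: class 0.* If class 0 is active, give its members independent values drawn from $\pi_0'/\pi_0'(1)$. With only this change made, the counts are independent, with laws $(1-\eta_i)P_i+\eta_i\bar P'$. Here $\eta_i=\theta e^{-x_i}$ and $\bar P'(r)=\pi_0'(\bar K_r)/\pi'_0(1)$.

Compare these laws with those of Lemma 8. By subadditivity and convexity, the squared Hellinger distance between the two product laws is at most

$$\pi_0(1)\sum_r\Big(\sqrt{\bar P(r)}-\sqrt{\bar P'(r)}\Big)^2\le4H(\pi_0,\pi_0')^2\le64\kappa^2 .$$

The first inequality holds because normalizing at most doubles the distance and thinning does not increase it. So the law of the fingerprint moves by at most $C\tau+8\kappa$. Fix $\tau$ and $\kappa$ so that this is at most $1/40$.

By (9), $\pi_0(1)/\pi'_0(1)=1+O(B^3/\sqrt M)$. Arguing as for (12), we get

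$$E\|V_0-\theta\pi_0'\|_W=O(B^3\sqrt M). \tag{14}$$

*Step 4: an active class $c\ge1$.* Let $a$ be a large constant. In this step, exponents written $O(1)$ do not depend on $a$. Put

$$\alpha=\alpha_c,\qquad\beta=\theta1_{[0,B^2]}\pi_c',\qquad\mu=\alpha+\beta,\qquad I=\{x\le B^2:|\sqrt x-\sqrt c|\le\tfrac12\sqrt{a\ell}\},$$

$$r_0=\lfloor\tau c\rfloor,\qquad\psi=\bar K_{r_0},\qquad\sigma_r^2=1+\pi(\psi\bar K_r)\quad(r\le B^2).$$

Since $\mathrm{kl}(r_0,\tau x)\le\tau\,\mathrm{kl}(c,x)+1+\ln^+(\tau x)$, (1) gives

$$K_c(x)\le B^{O(1)}\psi(x)\,e^{-(\sqrt x-\sqrt c)^2/2}\qquad(x\le B^2). \tag{15}$$

Also $K_c(x)\le xK_{c-1}(x)$. Hence $\pi_c$ and $\pi_c'$ have mass at most $M$, and mass at most $MB^{-a/8}$ outside $I$.

With probability $1-O(B^{-2})$, the assignment of Step 2 has the following properties.

(i) $\alpha$ is supported in $[0,B^2]$, $M/B^6\le\alpha(1)\le2M$, and $\mu(I^c)\le MB^{O(1)-a/8}$.

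(ii) $H(\alpha,\beta)\le B^3$.

(iii) For all $r\le B^2$, $\mu(\bar K_r)\le B^{O(1)}\sigma_r^2$ and $\mu(1_{I^c}\bar K_r)\le B^{O(1)-a/8}\sigma_r^2$.

(iv) For all $r\le B^2$, the fingerprint law $\mathcal L_*$ of the reserved symbols has $\|\nabla_r\mathcal L_*\|\le B^{O(1)}/\sigma_r$.

Property (i) follows from (2) and Markov's inequality.

For (ii), each $\alpha(K_j)$ has variance at most its mean, so it contributes at most 1 to $E\,H(\alpha,\theta\pi_c)^2$. The indices $j>B^2$ contribute at most $2\sum_{j>B^2}\pi_c(K_j)=o(1)$ in total. Now use Markov's inequality and (9).

Property (iii) follows from (15), using Markov's inequality for $\alpha$ and (10) for $\beta$.

For (iv), the sum of $\psi(x_i)\bar K_r(x_i)$ over reserved $i$ has mean $(\sigma_r^2-1)/B$. If $\sigma_r>B^2$, then by (2) it is at least a quarter of its mean, except with probability $e^{-B}$, and Lemma 7 applies. If $\sigma_r\le B^2$, the claim is trivial.

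If one of these properties fails, leave the class unchanged. Otherwise, condition on the assignment and let $h$ be the measure given by Theorem 4.

Each of $1$, $\bar K_r$ and $\bar K_r\bar K_s$ equals $P_g$ for some $0\le g\le1$. This is because two independent $\mathrm{Poisson}(\tau x)$ counts can be obtained by splitting a $\mathrm{Poisson}(x/2)$ count. So (i) and (iii) give, with $\zeta=B^{O(1)-a/16}$,

$$|h(1)-\alpha(1)|\le\zeta\sqrt{\alpha(1)},\qquad|(h-\alpha)(\bar K_r)|\le\zeta\sigma_r,\qquad|(h-\alpha)(\bar K_r\bar K_s)|\le\zeta\sigma_r. \tag{16}$$

Rescale $h$ to have mass exactly $\alpha(1)$. This changes $h(\bar K_r)$ and $h(\bar K_r\bar K_s)$ by $O(\zeta\sqrt{h(\bar K_r)})\le B^{O(1)}\zeta\sigma_r$. So (16) remains valid with a larger $O(1)$.

Cut $h$ into $\alpha(1)$ consecutive pieces of unit mass. Draw one point from each piece independently, and give these values to the members of the class. Every tail count of $V_c$ is within 1 of the corresponding tail mass of $h$. Hence

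$$\|V_c-\theta\pi'_c\|_W\le2M/B^2. \tag{17}$$

To compare fingerprints, put $\eta=B^{-a/100}$, $T=\{r\le B^2:\sigma_r<1/\eta\}$ and $u=\sum_{r\in T}\bar K_r$. We claim that

$$u\le2B^{-a}\quad\text{on }I. \tag{18}$$

Since $c$ is active, $\pi_c$ gives mass at least $M/B^5$ to $I'=I\cap[B^{-3},B^2]$. By (15), $\psi\pi$ gives $I'$ mass at least $M/B^{O(1)}$. Suppose $r\le B^2$ and $|\sqrt r-\sqrt{\tau x}|\le\sqrt{a\ell}$ for some $x\in I$. Then (1) gives $\bar K_r\ge e^{-Ca\ell^2}\ge M^{-1/4}$ on $I'$, provided $c_0$ is small. Thus $\sigma_r^2\ge\sqrt M$, and $r\notin T$. The claim now follows from (2).

Using (18), (iii) and (16),

$$\alpha(u^2)\le2B^{-a}\alpha(u)+\alpha(1_{I^c}u)\le B^{O(1)-a/8}\eta^{-2},\qquad h(u^2)\le\alpha(u^2)+B^{O(1)}\zeta/\eta .$$

Both quantities are at most $B^{O(1)}\eta$.

Apply Lemma 9 to the old and new fingerprints of the class, with coordinates $r\le B^2$, $r\ne r_0$. Here $p_{ir}=\bar K_r(x_i)$, and $p'_{ir}$ is the integral of $\bar K_r$ over the $i$th piece. Then $\sum_ip'_{ir}=h(\bar K_r)$, and $\sum_i(\sum_{r\in T}p'_{ir})^2\le h(u^2)$ by Jensen's inequality. Moreover,

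$$\Big|\sum_ip'_{ir}p'_{is}-h(\bar K_r\bar K_s)\Big|\le2,$$

because the oscillations of the unimodal function $\bar K_r$ over the pieces sum to at most 2. For $r,s\notin T$, this error is at most $2\eta^2\sigma_r\sigma_s$. All hypotheses of the lemma therefore hold with $A=B^{O(1)}$.

The class keeps its size, and the probability that one of its counts exceeds $B^2$ is at most $M^{-10}$. Outside that event, its old and new fingerprints differ by $\sum_r(S_r-S_r')(e_r-e_{r_0})$. Adding the independent fingerprint of the reserved symbols and using (iv), we find that the total variation distance is at most

$$B^{O(1)}\,E\sum_r|S_r-S'_r|/\sigma_r+2M^{-10}\le B^{O(1)-a/300}.$$

Fix $a$ so that this is at most $B^{-2}$, and then fix $c_0$.

*Step 5: totals.* Change class 0 first, and then the other active classes one at a time. Given the assignment, distinct classes and the reserved symbols contribute independently to the fingerprint. The total change is at most $1/40+2B\cdot B^{-2}\le1/20$. This proves (b).

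The histogram of $y$ minus $\pi'$ equals

$$\sum_{c\text{ active}}\big[(V_c-\theta\pi'_c)-(\alpha_c-\theta\pi_c)\big]+\theta\sum_{\substack{c\le J\\ \text{inactive}}}(\pi_c-\pi'_c)+\theta\chi_J(\pi-\pi')+\frac{\pi-\pi'}B .$$

Properties (i)–(iv) hold in all active classes $c\ge1$ with probability $1-O(1/B)$. Part (a) follows from (11)–(14), (17) and Markov's inequality. ∎ (Theorem 6)

## 4 An Anytime Estimator for All Symmetric Properties

Figure 1 gives the algorithm. It maintains a set of distributions, and $F$ is used only to read off the output.

> **procedure** *ConfidenceSet*$(\delta;X_1,\ldots,X_t)$
>
> 1. Let $b=\lceil\kappa^{-2}\ln(6/\delta)\rceil$ and $M=\lfloor t/(4b)\rfloor$.
> 2. Draw $b$ independent $\mathrm{Poisson}(2M)$ batch sizes. If $M=0$ or their sum exceeds $t$, return $\Delta_k$.
> 3. Cut consecutive batches of these sizes from the trials. Let $\bar\Phi$ be the average of their fingerprints, and let $\hat p$ be the empirical distribution of all $t$ trials.
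> 4. Return the set of all $q\in\Delta_k$ such that $\|q-\hat p\|_2\le M^{-1/2}$ and $\big|\sqrt{\sum_iK_j(2Mq_i)}-\sqrt{\bar\Phi_j}\big|\le\kappa\sqrt{j+1}$ for every $j\ge0$. If there is no such $q$, return $\{\hat p\}$.
>
> **procedure** *SymmetricEstimator*$(\delta)$
>
> 1. Start with $\mathcal C=\Delta_k$.
> 2. At each time $t=2^j$ with $j\ge1$, set $\mathcal C=\textit{ConfidenceSet}\big(\delta/(j(j+1));X_1,\ldots,X_t\big)$.
> 3. After every trial, output the midpoint $\hat F_t$ and the half-length $\epsilon_t$ of $[\inf_{\mathcal C}F,\ \sup_{\mathcal C}F]$.

Figure 1: The anytime estimator for symmetric properties

**Theorem 10** *There are absolute constants $C,c>0$ such that the following holds with $\gamma_n=Ce^{-c\sqrt{\ln n}}$, for every $k$, every $p\in\Delta_k$ and every $\delta\le1/2$.*

*(a) With probability at least $1-\delta$, the set returned by ConfidenceSet contains $p$, and it contains no $q$ that is $(n,\gamma_n)$-refutable from $p$ for any $n\ge1$ with $Cn\ln(1/\delta)\le t$.*

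*(b) With probability at least $1-\delta$, the set kept by SymmetricEstimator has the same two properties at all times $t$, for all $n\ge1$ with $Cn(\ln(1/\delta)+\ln\ln(t+2))\le t$.*

**Corollary 11** *On the events of Theorem 10, and for the same $t$ and $n$, every continuous symmetric $F$ satisfies*

$$|\hat F_t-F(p)|\le\epsilon_t\le\mathrm{opt}_F(p,n)+\omega_F(\gamma_n).$$

*Moreover, SymmetricEstimator is a correct anytime estimator for every such $F$.*

The events do not depend on $F$, so the property may be chosen after seeing the trials.

**Proof of Theorem 10.** Imagine the batches cut from the infinite sequence of trials. Then $b\bar\Phi_j$ is a sum of independent Bernoulli variables with mean $b\sum_iK_j(2Mp_i)$. By (2), $p$ fails some fingerprint test with probability at most

$$2\sum_{j\ge0}e^{-b\kappa^2(j+1)}\le4\delta/6 .$$

Next, $E\|\hat p-p\|_2\le t^{-1/2}$, and changing one trial changes this norm by at most $\sqrt2/t$. By the bounded differences inequality, $p$ fails the $\ell_2$ test with probability at most $e^{-b}\le\delta/6$. By Chernoff's bound, the batch sizes sum to more than $t$ with probability at most $e^{-bM/2}\le\delta/6$ when $M\ge1$. If $M=0$, no $n$ qualifies and there is nothing to prove.

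Outside these events the set contains $p$. By the triangle inequality, each of its members $q$ is then $M$-compatible with $p$.

If $n$ is below an absolute constant, we may assume $\gamma_n\ge2$, and then nothing is refutable. Otherwise, with $C$ large, $M\ge2n/\tau$ and Theorem 6 applies to $p$ and $q$.

Take any test on $n$ trials, and turn it into a randomized function of a fingerprint as follows. Choose a uniformly random count vector with that fingerprint, and list the corresponding trials in random order. Run the test on the first $n$ of them, and accept if there are fewer than $n$.

On $\mathrm{Poisson}(\tau y_i)$ counts whose total is at least $n$, this runs the test on a random relabeling of $y/\sum_iy_i$. By Theorem 6(a), with probability $1-o(1)$ that distribution is within $O(B^{-1/2})\le\gamma_n$ of $q$. On $\mathrm{Poisson}(\tau x_i)$ counts, the total is at least $n$ with probability $1-o(1)$.

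Suppose the test rejects with probability at most $u$ under every distribution within $\gamma_n$ of $q$. By Theorem 6(b), it rejects a random relabeling of $p$ with probability at most $u+1/20+o(1)<u+1/10$. This proves (a).

Part (b) follows by a union bound, since $\sum_j1/(j(j+1))=1$ and the last update used at least $t/2$ trials. ∎ (Theorem 10)

**Proof of Corollary 11.** The first inequality holds because $p\in\mathcal C$.

For the second, take $q_1,q_2\in\mathcal C$ and an interval rule that attains $w$ in Definition 1. For $j=1,2$, consider the test that rejects when the interval misses

$$[F(q_j)-\omega_F(\gamma_n),\ F(q_j)+\omega_F(\gamma_n)] .$$

Within distance $\gamma_n$ of $q_j$, it rejects with probability at most $1/10$. Since $q_j$ is not refutable, it rejects a random relabeling of $p$ with probability less than $1/5$. So, with positive probability, the interval has half-length at most $w$ and neither test rejects. This gives $|F(q_1)-F(q_2)|\le2w+2\omega_F(\gamma_n)$.

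Finally, by the Borel–Cantelli lemma, ConfidenceSet returns at line 2 only finitely often. The diameter of $\mathcal C$ therefore tends to 0 almost surely, and so does $\epsilon_t$. ∎ (Corollary 11)

## 5 Lower Bound on the Additive Loss

We now show that the exponent $\sqrt{\ln n}$ in Theorem 10(a) is optimal up to a constant factor, even for an algorithm that knows $F$ in advance.

**Theorem 12** *For every integer $A\ge1$ there is a constant $C_A$ with the following property. For all large $n$ there are $k\le n$ and a symmetric 1-Lipschitz $F$ on $\Delta_k$ such that, for every interval rule for $F$ on $An$ trials, some $p\in\Delta_k$ satisfies:*

*(a) $\mathrm{opt}_F(p,n)=0$, and*

*(b) under $p$, the rule has half-length at least $e^{-C_A\sqrt{\ln n}}$ with probability at least $3/4$.*

**Proof of Theorem 12.** We hide one bit in each of $m$ groups of symbols. No single bit can be read from $An$ trials. A procedure that knows all the bits in advance, however, can add up the evidence of all the groups.

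*The distributions.* For a large constant $a=a(A)$, put

$$N=n/4,\qquad r=\lceil\sqrt{\ln n}\rceil,\qquad m=\lceil e^{ar}\rceil,\qquad s=\lfloor N/(6m^5)\rfloor,\qquad c_j=m^4+jm^3\quad(1\le j\le m).$$

Define $w>0$ by

$$16(8Aw^2)^{2r}/(2r)!=10^{-6}/s. \tag{19}$$

Since $\ln s=r^2-O(r)$, we have $w=e^{-r/4+o(r)}$.

Let $T_r$ be the Chebyshev polynomial of degree $r$. Let $\nu_0$ be uniform on its zeros, and let $\nu_1$ be the law of $\cos(\pi U/r)$ with $U$ uniform on $\{0,\ldots,2r-1\}$. Both laws are symmetric, and both integrate $T_1,\ldots,T_{2r-1}$ to zero. So their first $2r-1$ moments agree. Note that $T_r^2=0$ on the support of $\nu_0$ and $T_r^2=1$ on that of $\nu_1$.

For $z\in\{0,1\}^m$, define a prior $\Pi_z$ on distributions over $k=ms+1$ symbols. Group $j$ has $s$ symbols, with

$$Np_i=c_j+wm^2u_i,\qquad u_i\sim\nu_{z_j}\ \text{independently}.$$

The last symbol takes the remaining mass, which is at least $1/2$.

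*The bits cannot be read.* Give the rule a Poisson number of trials of mean $8AN=2An$. Consider one symbol of group $j$. Let $P_0,P_1$ be the laws of its count for $z_j=0,1$, and put $\lambda=8Ac_j$.

We have $P_0(y)\ge K_y(\lambda)/2$ for all $y$. To see this, pair the shifts $\pm v$ of the mean, for which $v^2/\lambda\le8Aw^2=o(1)$. For $y\le2\lambda$, the geometric mean of the two ratios $K_y(\lambda\pm v)/K_y(\lambda)$ is at least $1/2$. For $y>2\lambda$, the larger ratio is at least 1.

Expand the identity $\sum_yK_y(\lambda+v)K_y(\lambda+v')/K_y(\lambda)=e^{vv'/\lambda}$ in powers of $vv'$. Since the low moments agree,

$$\chi^2(P_1\|P_0)\le8\sum_{l\ge2r}(8Aw^2)^l/l!\le10^{-6}/s .$$

So the two possible laws of a whole group are within $10^{-3}$ in total variation.

Let $\mathbf P_z$ be the law of all group counts under $\Pi_z$, and let $\mathbf P$ be its average over $z$. For two laws $R_0,R_1$ we have

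$$\sum\frac{R_0^2+R_1^2}{R_0+R_1}\le1+d_{TV}(R_0,R_1).$$

Hence $E_z\sum\mathbf P_z^2/\mathbf P\le e^{m/1000}$.

Choose a *code* of $\lceil e^{m/100}\rceil$ independent uniform words. The average of $\mathbf P_z$ over the code has expected $\chi^2$ divergence from $\mathbf P$ at most $e^{m/1000-m/100}=o(1)$.

Call $z$ *far* if, for each codeword $z'$, at least $m/8$ indices have $z_j=0$ and $z'_j=1$. By Hoeffding's inequality, a uniform $z$ fails to be far with probability $O(e^{m/100-m/32})=o(1)$. Fix a code for which both the divergence and this probability are $o(1)$.

The last symbol reveals almost nothing. Under every $\Pi_z$, its Poisson mean is within $O(Aw\sqrt N)$, in expectation, of one fixed number of order $AN$. Replacing it by that number changes the joint law by $O(\sqrt A\,w)=o(1)$.

*The property.* Let $\mathcal Q$ be the union of the supports of $\Pi_z$ over the code. Put

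$$\gamma=\frac{wm^3s}{160r^2N}=e^{-O(r)},\qquad F(q)=\min(\gamma,\,d(q,\mathcal Q)).$$

This $F$ is symmetric and 1-Lipschitz.

*A test for a known far word.* Fix a far $z$. From the $n$ trials, take two independent Poisson samples of mean size $N$, with counts $Y_i$ and $Y_i'$. This is possible with probability $1-o(1)$. Put

$$Q_j(x)=T_r\Big(\frac{x-c_j}{wm^2}\Big)^2,$$

and write $Q_j=\sum_yG_j(y)K_y$ as in Section 3.1. Consider the label-invariant statistic

$$S=\sum_i\ \sum_{j:z_j=0}1\{|Y_i-c_j|\le3m^2\}\,G_j(Y'_i).$$

Let $\phi_j(x)$ be the probability that a $\mathrm{Poisson}(x)$ count lies within $3m^2$ of $c_j$. These windows are disjoint. So, under any $q\in\Delta_k$, with $x_i=Nq_i$,

$$ES=\sum_i\sum_{j:z_j=0}\phi_j(x_i)Q_j(x_i),\qquad\mathrm{Var}\,S\le\sum_i\sum_j\phi_j(x_i)N_{Q_j}(x_i).$$

Every term of $ES$ is nonnegative.

Put $v=|x-c_j|/m^2$. By (3) and the bound $|T_r(u)|\le(2|u|+2)^r$,

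$$N_{Q_j}(x)\le(2/w)^{4r}\,E\big(1+v+\sqrt x\,|Z|/m^2\big)^{4r}.$$

For $m^4/2\le x\le4m^4$, this is at most $C^rw^{-4r}(v^{4r}+(2r)!)$, and $\phi_j(x)\le Ce^{-v^2/C}$ by (2). The centers are $m$ apart on the scale of $v$, so

$$\sum_j\phi_j(x)N_{Q_j}(x)\le C^r(2r)!\,w^{-4r}\,x/m^4 .$$

For all other $x$ the same bound holds, because $\phi_j(x)\le xe^{-(m^4+x)/C}$ there. Summing over $i$ and using (19), we obtain

$$\mathrm{Var}\,S\le(CA^2)^r\,ms^2\quad\text{under every }q, \tag{20}$$

with $C$ independent of $a$.

If $p$ is in the support of $\Pi_z$, then $ES=o(1)$. Indeed, $Q_j$ vanishes on group $j$ when $z_j=0$, and every other symbol has $v\ge m-1$.

Now suppose $d(q,\mathcal Q)\le\gamma$, and match the symbols of $q$ with those of a nearest $q^*\in\mathcal Q$. Since $z$ is far, at least $ms/8$ symbols of $q^*$ lie in a group $j$ with $z_j=0$, at a point where $Q_j=1$. By the choice of $\gamma$, at most $ms/16$ of their values $Nq_i^*$ move by more than $wm^2/(10r^2)$.

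Each of the others has $\phi_j\ge1/2$, by Chebyshev's inequality. Each also has $Q_j\ge1/4$, because $|T_r'|\le r^2$ on $[-1,1]$ and $|T_r|\ge1$ outside that interval. Thus $ES\ge ms/128$.

Choose $a$ with $e^a\ge2CA^2$. By (20) and Chebyshev's inequality, the event $S<ms/256$ has probability $1-o(1)$ under $p$, and probability $o(1)$ under every $q$ with $d(q,\mathcal Q)\le\gamma$. In particular $F(p)=\gamma$. Output the single point $\gamma$ on this event, and $[0,\gamma]$ otherwise. This is an interval rule for $F$, and it shows that $\mathrm{opt}_F(p,n)=0$.

*Conclusion.* Take any interval rule on $An$ trials. Under the code mixture, its interval contains 0 with probability at least $9/10$. So it contains 0 with probability at least $9/10-o(1)$ when $z$ is uniform. In that case $z$ is far with probability $1-o(1)$, so the interval also contains $\gamma$ with probability at least $9/10-o(1)$.

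Hence there are a far $z$ and a $p$ in the support of $\Pi_z$ under which the interval contains both 0 and $\gamma$ with probability at least $3/4$. ∎ (Theorem 12)

## 6 Future Work

Our results count trials, not computation. For a general $F$, optimizing over the set in Figure 1 need not be efficient. For additive properties, a linear programming version of the algorithm seems plausible.

We also have not shown that the factor $\ln(1/\delta)+\ln\ln t$ is best possible here. The known lower bounds [6, 8] concern margins much smaller than $\gamma_n$, so being correct at all times may be cheaper once that slack is allowed.

Finally, the information gain used in decision tree induction is invariant under separate permutations of attribute values and of classes, so it is not symmetric in our sense. Covering it would require a version of Theorem 4 in several variables.

## References

[1] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, S. Pan, A.T. Suresh: "Competitive classification and closeness testing". *Proc. COLT*, 2012.

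[2] J. Acharya, H. Das, A. Orlitsky, A.T. Suresh: "A unified maximum likelihood approach for estimating symmetric properties of discrete distributions". *Proc. ICML*, 2017.

[3] T. Batu, C.L. Canonne: "Generalized uniformity testing". *Proc. FOCS*, 2017.

[4] G. Blanc, C.L. Canonne, E. Waingarten: "Instance-optimal uniformity testing and tracking". arXiv:2508.02637, 2025.

[5] P. Dagum, R. Karp, M. Luby, S. Ross: "An optimal algorithm for Monte Carlo estimation". *SIAM J. Comput.* 29 (2000).

[6] J.C. Duchi, S. Haque: "An information-theoretic lower bound in time-uniform estimation". *Proc. COLT*, 2024.

[7] B. Efron, R. Thisted: "Estimating the number of unseen species: How many words did Shakespeare know?". *Biometrika* 63 (1976).

[8] R. Gavaldà: "An optimal anytime estimation algorithm". Research Report LSI-04-56-R, Universitat Politècnica de Catalunya, 2004.

[9] Y. Han, J. Jiao, T. Weissman: "Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance". *Proc. COLT*, 2018.

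[10] Y. Han, J. Niles-Weed: "Approximate independence of permutation mixtures". Preprint, 2024.

[11] Y. Hao, A. Orlitsky: "Data amplification: Instance-optimal property estimation". arXiv:1903.01432, 2019.

[12] Y. Hao, A. Orlitsky: "The broad optimality of profile maximum likelihood". arXiv:1906.03794, 2019.

[13] S.R. Howard, A. Ramdas, J. McAuliffe, J. Sekhon: "Time-uniform, nonparametric, nonasymptotic confidence sequences". *Ann. Statist.* 49 (2021).

[14] T. Manole, A. Ramdas: "Martingale methods for sequential estimation of convex functionals and divergences". arXiv:2103.09267, 2021.

[15] Y. Polyanskiy, Y. Wu: "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens". arXiv:1902.05616, 2019.

[16] B. Roos: "On the rate of multivariate Poisson convergence". *J. Multivariate Anal.* 69 (1999).

[17] G. Valiant, P. Valiant: "Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs". *Proc. STOC*, 2011.

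[18] G. Valiant, P. Valiant: "The power of linear estimators". *Proc. FOCS*, 2011.

[19] P. Valiant: "Testing symmetric properties of distributions". *SIAM J. Comput.* 40 (2011).

[20] Y. Wu, P. Yang: "Minimax rates of entropy estimation on large alphabets via best polynomial approximation". *IEEE Trans. Inform. Theory* 62 (2016).

[21] Y. Wu, P. Yang: "Optimal estimation of Gaussian mixtures via denoised method of moments". *Ann. Statist.* 48 (2020).

[22] A.D. Wyner: "The common information of two dependent random variables". *IEEE Trans. Inform. Theory* 21 (1975).

## Appendix: Proof of Lemmas

**Proof of Lemma 7.** Write $P_i$ as a mixture that gives weight $2\min(P_i(r_0),P_i(r))$ to the uniform law on $\{r_0,r\}$. Condition on which counts use this component, say $J$ of them, and on all the other counts. The fingerprint is then a fixed vector plus $\mathrm{Bin}(J,1/2)\cdot(e_r-e_{r_0})$.

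By unimodality, a shift changes this law by twice its largest atom, which is at most $2/\sqrt{J+1}$. Also

$$E\frac1{J+1}=\int_0^1Eu^J\,du\le\int_0^1e^{-2v_r(1-u)}\,du\le\frac2{1+v_r}.$$

The first bound follows by Jensen's inequality.

For the second, split the counts into two sets that each contribute at least $(v_r-1)/2$ to $v_r$. One of them contributes at least $v_s/2$ to $v_s$. Apply $\nabla_s$ to that set and $\nabla_r$ to the other. The norm of a convolution is at most the product of the norms. ∎ (Lemma 7)

**Proof of Lemma 8.** Take $r_0=0$ and define $v_r$ as in Lemma 7. Identify the law of a count $Y$ with the law of $e_Y$, and write convolution as a product. Put $\eta=\sum_i\eta_i$ and $P_i^t=P_i+t\eta_i(\bar P-P_i)$ for $0\le t\le1$. Expanding $\bar P$ and symmetrizing in $i,j$ gives

$$\frac d{dt}\prod_iP_i^t=\sum_i\eta_i(\bar P-P_i)\prod_{l\ne i}P_l^t=\frac1{2\eta}\sum_{i\ne j}\eta_i\eta_j(P_j-P_i)(P_j^t-P_i^t)\prod_{l\ne i,j}P_l^t .$$

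By concavity of the minimum, $\sum_l\min(P_l^t(0),P_l^t(r))\ge v_r$. Deleting two indices lowers this sum by at most 1.

Up to a translation, convolution with $P_j-P_i$ is the operator $\sum_{r\ge1}(P_j(r)-P_i(r))\nabla_r$, and likewise for $P_j^t-P_i^t$. Put

$$a_i=\sum_{r\ge1}\frac{P_i(r)}{\sqrt{1+v_r}},\qquad\bar a=\frac1\eta\sum_i\eta_ia_i .$$

By Lemma 7, the derivative has norm at most

$$\frac C\eta\sum_{i,j}\eta_i\eta_j(a_i+a_j)(a_i+a_j+2\bar a)\le C'\sum_i\eta_ia_i^2 .$$

Cauchy–Schwarz gives $a_i^2\le\sum_{r\ge1}2^rP_i(r)^2/(1+v_r)$. Moreover,

$$\eta_iP_i(r)\le\tau^rK_r(x_i)P_i(0)\le\tau^rP_i(0),\qquad\sum_iP_i(0)P_i(r)\le v_r .$$

Hence $\sum_i\eta_ia_i^2\le\sum_{r\ge1}(2\tau)^r\le4\tau$. Integrating over $t$ completes the proof. ∎ (Lemma 8)

**Proof of Lemma 9.** Measure the cost of a coupling by the expectation of the norm $\sum_r|z_r|/\sigma_r$ of the difference. Put

$$t_i=\sum_{r\in T}p_{ir},\qquad a_i=\sum_{r\notin T}p_{ir}/\sigma_r .$$

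Then $\sum_ia_i^2\le\sum_{i,r}p_{ir}/\sigma_r^2\le A^2$.

First we make the coordinates outside $T$ independent of those in $T$. If the $i$th summand is nonzero on $T$, replace its other part by a fresh copy. Otherwise, erase that part with probability $t_i$. In both cases the new part equals $e_r$ with conditional probability $p_{ir}$. The cost is at most

$$2\sum_it_ia_i\le2A\sqrt{A\eta}.$$

Do the same for $S'$.

A Bernoulli variable and a Poisson variable of mean $t$ can be coupled with expected difference at most $t^2$. So, at cost $2A\eta$, both $T$-parts become vectors of independent Poisson variables. These two vectors can be coupled at cost $A^2\eta$, by the assumption on the means.

For the remaining parts, divide coordinate $r$ by $\sigma_r\ge1/\eta$. The two mean vectors and the two covariance matrices now differ by at most $2A\eta$ in each entry. The centered third absolute moments of the summands add up to at most

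$$8\sum_{r\notin T}\sum_ip_{ir}/\sigma_r^3\le8A^2\eta .$$

Let $\varphi$ be 1-Lipschitz for the $\ell_1$ norm, and convolve it with a Gaussian of standard deviation $s\le1$ in each coordinate. This changes $\varphi$ by at most $As$. It bounds the second and third partial derivatives by $C/s$ and $C/s^2$.

Replace the summands one at a time by Gaussian vectors with the same means and covariances, as in Lindeberg's method. By Taylor's theorem, the expectation of the smoothed function changes by at most $A^{O(1)}\eta/s^2$. Interpolating between the means and covariances of the two resulting Gaussians changes it by at most $A^{O(1)}\eta/s$.

With $s=\eta^{1/3}$, the expectations of $\varphi$ differ by at most $A^{O(1)}\eta^{1/3}$. Kantorovich duality gives a coupling of this cost. Composing the couplings proves the lemma. ∎ (Lemma 9)
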